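\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\seq}[1]{({#1})}

\begin{document}

\title[A short proof of the quantitative Robbins-Siegmund theorem]{A short proof of the quantitative\\ Robbins-Siegmund theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neri and Powell proved a quantitative form of the Robbins-Siegmund theorem, with an explicit rate of metastability for almost-supermartingales. We give a short, self-contained proof of their result with smaller bounds. It consists of two telescoping sums. The first is deterministic, and shows that a gambler with stakes in $[0,1]$ can profit from the fluctuations of any nonnegative sequence. The second bounds the expected capital of such a gambler when the sequence is an almost-supermartingale. We use no crossing or maximal inequalities, no convergence theorem for supermartingales, and no rules for combining rates.
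\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Many convergence proofs in stochastic optimization end with an appeal to the following result.

\begin{theorem}[Robbins-Siegmund \cite{RS}]
\label{res:original}
Suppose that the nonnegative integrable processes $\seq{X_n}$, $\seq{A_n}$, $\seq{B_n}$, $\seq{C_n}$ are adapted to a filtration $\seq{\mathcal F_n}$, and that for each $n\in\NN$, almost surely,
\begin{equation}
\label{eqn:RS}
\EE[X_{n+1}\mid\mathcal F_n]+B_n\leq (1+A_n)X_n+C_n.
\end{equation}
If $\sum A_i$ and $\sum C_i$ are almost surely finite, then so is $\sum B_i$, and $\seq{X_n}$ converges almost surely.
\end{theorem}

The convergence here can be arbitrarily slow. Neri and Powell \cite[Theorem 3.2]{NP} showed that there is nevertheless a uniform rate of \emph{metastability}, in the terminology of Tao \cite{Tao}. Let $K>\max\{1,\EE[X_0]\}$, and let $\rho,\sigma\geq 1$ be nonincreasing moduli of uniform boundedness for $\prod(1+A_i)$ and $\sum C_i$ (the definitions are recalled in Section \ref{sec:convergence}). Their theorem states that, for a universal constant $\bar c$,
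\begin{equation}
\label{eqn:NP}
\bar c\left(\frac{\rho(\lambda/8)\,(K+\sigma(\lambda/16))}{\lambda\varepsilon}\right)^2
\qquad\text{and}\qquad
\frac{10\,\rho(\lambda/2)\,(K+\sigma(\lambda/8))}{\lambda}
\end{equation}
are, respectively, a learnable rate of uniform convergence for $\seq{X_n}$ and a modulus of uniform boundedness for $\sum B_i$.

Their proof is a quantitative analysis of the classical one. It starts from a rate for nonnegative supermartingales \cite{NPmart}, obtained from Ville's inequality and a downcrossing inequality applied across a grid of intervals. This rate is applied to a stopped transform of $\seq{X_n}$, and then carried back to $\seq{X_n}$ by lemmas on monotone processes, sums and products. Neri, Pischke and Powell \cite[Theorem 3.9]{NPP} have since obtained fluctuation bounds by a broadly similar route, under an approximate form of the hypothesis that we do not consider here.

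We give a proof that works with $\seq{X_n}$ directly. Think of
\begin{equation}
\label{eqn:capital}
S_m:=X_0+\sum_{n<m}H_n(X_{n+1}-X_n+B_n)
\end{equation}
as the capital of a gambler who uses adapted stakes $H_n\in[0,1]$. Multiplying \eqref{eqn:RS} by a suitable weight and summing bounds the expected capital on an event of high probability, whatever the stakes (Lemma \ref{res:capital}). The choice $H_n=1$ then bounds $\sum B_i$. A second explicit choice makes $S_m$ large on every path with many fluctuations (Lemma \ref{res:pathwise}), and this gives the rate. From probability theory we need only the basic properties of conditional expectation, monotone convergence and Markov's inequality.

Several of the ideas are borrowed. Betting on oscillations underlies the usual proof of Doob's upcrossing inequality \cite{Williams}. The derivation of martingale inequalities from deterministic ones is developed in \cite{ABPST,BS}. The closest precedent we know for Lemma \ref{res:pathwise} is in Vovk \cite[Section 2]{Vovk} who, following Bruneau and Stricker, averages upcrossing strategies over a grid. We replace the grid with one potential, modelled on the classical exponential martingale of a random walk and on the familiar use of $e^{-x}$ to make a nonnegative supermartingale into a bounded submartingale. The greedy selection of jumps is standard, and for martingales a fluctuation bound of the order obtained here is known: see \cite[(2.10) and (3.6)]{MSZ}, and \cite{Chashka,Kach} for earlier work on such bounds. Discounting by $\prod(1+A_i)$ and stopping before the errors become large go back to \cite{RS}, and the averaging step from fluctuations to learnable rates is a truncated form of one in \cite{NPmart}. Our contribution is the argument formed by the two lemmas, which assumes none of these results.

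\section{Fluctuations and quantitative convergence}
\label{sec:convergence}

We write $[a;b]:=\{a,a+1,\ldots,b\}$ and $a\wedge b:=\min\{a,b\}$, denote the indicator of an event $E$ by $I_E$, and put $\inf\emptyset:=\infty$. The two notions appearing in the main theorem are the following.

\begin{definition}[\cite{NPmart,NP}]
\label{def:rates}
A \emph{learnable rate of uniform convergence} for a process $\seq{X_n}$ is a function $\phi:(0,1)^2\to\RR$ with the following property: given $\lambda,\varepsilon\in(0,1)$ and natural numbers $a_0<b_0\leq a_1<b_1\leq\ldots$, some $n\leq\phi(\lambda,\varepsilon)$ satisfies
\[
\PP\left(\exists i,j\in[a_n;b_n]\,(|X_i-X_j|\geq\varepsilon)\right)<\lambda.
\]
A \emph{modulus of uniform boundedness} for $\seq{X_n}$ is a function $\chi:(0,1)\to\RR$ such that $\PP(\sup_n|X_n|\geq\chi(\lambda))<\lambda$ for every $\lambda\in(0,1)$. For a series or an infinite product, the term refers to its partial sums or products.
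\end{definition}

A learnable rate $\phi$ yields the rate of metastability $\tilde g^{(\lceil\phi(\lambda,\varepsilon)\rceil)}(0)$, where $\tilde g(n):=n+g(n)$; see \cite{NPmart}. We will not need this fact.

For a real sequence $\seq{x_n}$, let $J_{\varepsilon,m}$ be the number of \emph{$\varepsilon$-fluctuations} up to time $m$, that is, the largest $k$ for which there are indices
\[
i_1<j_1\leq i_2<j_2\leq\ldots\leq i_k<j_k\leq m
\]
with $|x_{i_l}-x_{j_l}|\geq\varepsilon$ for each $l$. Put $J_\varepsilon:=\sup_m J_{\varepsilon,m}$. If $J_{1/k}<\infty$ for all integers $k\geq 2$, then the sequence is Cauchy. Our first lemma turns fluctuations into winnings, and involves no probability.

\begin{lemma}
\label{res:pathwise}
Fix $\varepsilon>0$ and an integer $N\geq 1$. There are Borel functions $h_n=h_n(x_0,\ldots,x_n)$ with values in $[0,1]$ such that, for every nonnegative sequence $\seq{x_n}$ and every $m\in\NN$,
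\[
x_0+\sum_{n<m}h_n(x_{n+1}-x_n)\geq\frac{\varepsilon\sqrt N}{10}\cdot\frac{J_{\varepsilon,m}\wedge N}{N}.
\]
\end{lemma}

\begin{proof}
Let $s:=1/\sqrt N$ and $q:=1-s^2/4$. Multiplying $\seq{x_n}$ and $\varepsilon$ by a common factor, we may assume that $\varepsilon=2s$. We will use the inequality
\begin{equation}
\label{eqn:tangent}
1-u\leq qe^{-u}\qquad\text{for }|u|\geq s,
\end{equation}
which holds because $s\leq 1$ and so
\[
1-(1-u)e^u=\int_0^u ve^v\,dv\geq\int_0^s ve^{-v}\,dv\geq s^2\int_0^1ve^{-v}\,dv=\Big(1-\frac2e\Big)s^2\geq\frac{s^2}{4}.
\]

Define a reference point $r_n$ and a counter $k_n$ by $(r_0,k_0):=(x_0,0)$ and
\[
(r_{n+1},k_{n+1}):=
\begin{cases}
(x_{n+1},k_n+1)&\text{if }|x_{n+1}-r_n|\geq s,\\
(r_n,k_n)&\text{otherwise.}
\end{cases}
\]
Then $|x_n-r_n|<s$ for all $n$. If $k_i=k_j$ then $r_i=r_j$, and hence $|x_i-x_j|<\varepsilon$. So the counter increases during each $\varepsilon$-fluctuation, and $k_m\geq J_{\varepsilon,m}$.

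Now set
\[
h_n:=q^{k_n}e^{-r_n}\in[0,1]\qquad\text{and}\qquad w_n:=h_n(1+r_n-x_n).
\]
Thus $w_n$ is $q^{k_n}$ times the tangent to $e^{-x}$ at $r_n$, evaluated at $x_n$. With $u:=x_{n+1}-r_n$ we have
\[
w_n-h_n(x_{n+1}-x_n)=h_n(1-u)\leq w_{n+1}.
\]
Indeed, for $|u|<s$ this is an equality, while for $|u|\geq s$ we have $w_{n+1}=h_nqe^{-u}$ and \eqref{eqn:tangent} applies. Moreover $w_0=e^{-x_0}\geq 1-x_0$, and $w_m\leq q^{k_m}e^{-r_m}(1+r_m)\leq q^{k_m}$ since $x_m\geq 0$. Summing over $n<m$ therefore gives
\[
x_0+\sum_{n<m}h_n(x_{n+1}-x_n)\geq x_0+w_0-w_m\geq 1-q^{k_m}.
\]
Finally, for $j:=J_{\varepsilon,m}\wedge N$ we have $q^{k_m}\leq e^{-j/(4N)}\leq 4N/(4N+j)$, so that $1-q^{k_m}\geq j/(5N)$. This is the required bound, as $\varepsilon\sqrt N=2$.
\end{proof}

\section{The quantitative Robbins-Siegmund theorem}
\label{sec:main}

In this section $\seq{X_n}$, $\seq{A_n}$, $\seq{B_n}$, $\seq{C_n}$ are nonnegative integrable processes that are adapted to $\seq{\mathcal F_n}$ and satisfy \eqref{eqn:RS}, and $J_{\varepsilon,m}$ and $J_\varepsilon$ count the fluctuations of $\seq{X_n}$. The inequality \eqref{eqn:RS} is used only once, in the next lemma.

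\begin{lemma}
\label{res:capital}
Given $L\geq 1$ and $M\geq 0$, let
\[
G:=\left\{\prod_{i=0}^\infty(1+A_i)\leq L\ \text{ and }\ \sum_{i=0}^\infty C_i\leq M\right\}.
\]
Let $\seq{H_n}$ be an adapted process with values in $[0,1]$ for which the process $\seq{S_m}$ in \eqref{eqn:capital} is nonnegative. Then $\EE[I_GS_m]\leq L(\EE[X_0]+M)$ for all $m\in\NN$.
\end{lemma}

\begin{proof}
Define
\[
P_n:=\prod_{i<n}(1+A_i),\qquad D_n:=\frac{L}{P_n}-1,\qquad Y_n:=S_n+D_nX_n.
\]
Each $Y_n$ is integrable, as the $H_i$ and $D_n$ are bounded, and $Y_0=LX_0$. Let
\[
T:=\inf\Big\{n\, :\, P_{n+1}>L\ \text{ or }\ \sum_{i\leq n}C_i>M\Big\},
\]
so that $G=\{T=\infty\}$ and $D_n\geq 0$ whenever $n\leq T$. The weight $I_{\{n<T\}}(D_{n+1}+H_n)$ is $\mathcal F_n$-measurable with values in $[0,L]$, and
\[
(D_{n+1}+H_n)(1+A_n)=\frac{L}{P_n}-(1-H_n)(1+A_n)\leq D_n+H_n.
\]
Multiplying \eqref{eqn:RS} by this weight and taking expectations, we obtain
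\[
\EE\left[I_{\{n<T\}}(D_{n+1}+H_n)(X_{n+1}+B_n)\right]\leq\EE\left[I_{\{n<T\}}\big((D_n+H_n)X_n+LC_n\big)\right].
\]
After the nonnegative term $I_{\{n<T\}}D_{n+1}B_n$ is dropped from the left, this reads
\[
\EE\left[I_{\{n<T\}}(Y_{n+1}-Y_n)\right]\leq L\,\EE\left[I_{\{n<T\}}C_n\right].
\]
Since $\sum_{n<T}C_n\leq M$, summing over $n<m$ gives $\EE[Y_{m\wedge T}]\leq L\,\EE[X_0]+LM$. The lemma follows because $Y_{m\wedge T}\geq S_{m\wedge T}\geq I_GS_m$.
\end{proof}

\begin{theorem}[Quantitative Robbins-Siegmund theorem]
\label{res:RS}
Let $K>\EE[X_0]$, and let $\rho,\sigma:(0,1)\to[1,\infty)$ be such that, for every $\lambda\in(0,1)$,
\[
\PP\left(\prod_{i=0}^\infty(1+A_i)\geq\rho(\lambda)\right)<\lambda
\qquad\text{and}\qquad
\PP\left(\sum_{i=0}^\infty C_i\geq\sigma(\lambda)\right)<\lambda.
\]
Define
\[
\chi(\lambda):=\frac{4\,\rho(\lambda/2)\,(K+\sigma(\lambda/4))}{\lambda}
\qquad\text{and}\qquad
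\phi(\lambda,\varepsilon):=\left(\frac{10\,\chi(\lambda)}{\varepsilon}\right)^2.
\]
Then $\sum B_i$ is almost surely finite and has $\chi$ as a modulus of uniform boundedness. The process $\seq{X_n}$ converges almost surely and has $\phi$ as a learnable rate of uniform convergence. In addition, $\PP(J_\varepsilon\geq\phi(\lambda,\varepsilon))<\lambda$ for all $\lambda,\varepsilon\in(0,1)$.
\end{theorem}

\begin{proof}
Fix $\lambda,\varepsilon\in(0,1)$, and take $L:=\rho(\lambda/2)$ and $M:=\sigma(\lambda/4)$ in Lemma \ref{res:capital}. For any stakes $\seq{H_n}$ as in that lemma, and any $m$, we have
\begin{equation}
\label{eqn:budget}
\PP(G^c)<\frac{3\lambda}{4}\qquad\text{and}\qquad\EE[I_GS_m]\leq\frac{\lambda}{4}\,\chi(\lambda).
\end{equation}

First take $H_n:=1$, so that $S_m=X_m+\sum_{n<m}B_n\geq 0$. By monotone convergence $\EE[I_G\sum B_i]\leq\lambda\chi(\lambda)/4$, and Markov's inequality gives
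\[
\PP\left(\sum_{i=0}^\infty B_i\geq\chi(\lambda)\right)\leq\PP(G^c)+\frac\lambda4<\lambda.
\]
As $\lambda$ is arbitrary, this proves both claims about $\sum B_i$.

Next let $N:=\lceil\phi(\lambda,\varepsilon)\rceil$ and take $H_n:=h_n(X_0,\ldots,X_n)$ from Lemma \ref{res:pathwise}. Since $H_nB_n\geq 0$ and $\varepsilon\sqrt N/10\geq\chi(\lambda)$, that lemma gives
\[
S_m\geq\chi(\lambda)\cdot\frac{J_{\varepsilon,m}\wedge N}{N}\geq 0.
\]
Using \eqref{eqn:budget} and letting $m\to\infty$, we find that
\begin{equation}
\label{eqn:mean}
\EE\left[\frac{J_\varepsilon\wedge N}{N}\right]\leq\PP(G^c)+\frac\lambda4<\lambda.
\end{equation}
In particular $\PP(J_\varepsilon\geq\phi(\lambda,\varepsilon))=\PP(J_\varepsilon\geq N)<\lambda$. As $\lambda$ and $\varepsilon$ are arbitrary, almost surely $J_{1/k}<\infty$ for all $k\geq 2$, and so $\seq{X_n}$ converges almost surely.

Finally, given $a_0<b_0\leq a_1<b_1\leq\ldots$, let $E_n$ be the event that $|X_i-X_j|\geq\varepsilon$ for some $i,j\in[a_n;b_n]$. Then $\sum_{n<N}I_{E_n}\leq J_\varepsilon\wedge N$, so \eqref{eqn:mean} gives $\sum_{n<N}\PP(E_n)<\lambda N$. Hence $\PP(E_n)<\lambda$ for some $n\leq N-1<\phi(\lambda,\varepsilon)$.
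\end{proof}

Theorem \ref{res:RS} contains \cite[Theorem 3.2]{NP} in full. Indeed, a rate or modulus remains one when it is increased, and for nonincreasing $\rho$ and $\sigma$ our $\phi$ and $\chi$ are bounded by the two expressions in \eqref{eqn:NP} with $\bar c=1600$. For comparison, the leading term produced by the proof in \cite{NP} has coefficient $4096c$, where $c$ is the constant for supermartingales, for which the value $200$ is obtained there.

A third choice of stakes bounds the process itself, and recovers \cite[Corollary 3.3]{NP} with a smaller modulus.

\begin{corollary}
\label{res:bounded}
In the setting of Theorem \ref{res:RS}, $\chi$ is also a modulus of uniform boundedness for $\seq{X_n}$.
\end{corollary}

\begin{proof}
For $0<x<\chi(\lambda)$ let $\nu:=\inf\{n: X_n\geq x\}$ and $H_n:=I_{\{n<\nu\}}$. Then $S_m\geq X_{m\wedge\nu}\geq xI_{\{\nu\leq m\}}$, so letting $m\to\infty$ in \eqref{eqn:budget} gives
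\[
\PP\left(\sup_n X_n\geq\chi(\lambda)\right)\leq\PP(\nu<\infty)\leq\PP(G^c)+\frac{\lambda\chi(\lambda)}{4x}.
\]
As $x$ increases to $\chi(\lambda)$, the right-hand side tends to $\PP(G^c)+\lambda/4<\lambda$.
\end{proof}

The rate for supermartingales \cite[Theorem 3.1]{NP}, on which the earlier proof depends, is now a byproduct.

\begin{corollary}
\label{res:supermartingale}
If $\seq{X_n}$ is a nonnegative supermartingale and $\EE[X_0]<K$, then $100\,(K/(\lambda\varepsilon))^2$ is a learnable rate of uniform convergence for $\seq{X_n}$.
\end{corollary}

\begin{proof}
Take $A_n=B_n=C_n=0$, $L=1$ and $M=0$, so that $G$ is the whole space. For $N:=\lceil 100\,(K/(\lambda\varepsilon))^2\rceil$, Lemmas \ref{res:pathwise} and \ref{res:capital} give
\[
\EE\left[\frac{J_\varepsilon\wedge N}{N}\right]\leq\frac{10\,\EE[X_0]}{\varepsilon\sqrt N}<\lambda,
\]
and the last paragraph of the proof of Theorem \ref{res:RS} applies.
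\end{proof}

The results on Robbins-Monro type algorithms in \cite[Section 4]{NP} are proved from the defining properties of the rate and of the two moduli of boundedness. They therefore remain valid with the bounds of Theorem \ref{res:RS} and Corollary \ref{res:bounded} in place of the original ones.

\end{document}
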